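# Do Tasks Interfere in One Network? A Superlinear Width Law for Noisy Task Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

If several tasks are each solved by a small two-layer ReLU network, how wide must one two-layer network be to solve them all? We study this question for the cluster codes of Agarwala et al. (2021), in which the input carries a noisy code word naming the task. Let $n$ be the total number of neurons in the separate networks. With noiseless codes, $n$ neurons suffice. With code noise of constant size, we show that the worst-case width needed for root-mean-square error $\epsilon$ is $\tilde\Theta(n^{5/4}/\sqrt\epsilon)$. The upper bound holds for all tasks and input distributions. The lower bound holds for polynomially bounded weights once $\epsilon$ is below an inverse polylogarithm. It applies already to two tasks, and also to $n$ tasks of one neuron each. The cause is crosstalk: the neurons serving one task leave an error on every other task, and these errors cannot cancel.

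## 1 Introduction

A collection of tasks can be solved by one network per task, or by a single *monolithic* network that receives a *task code* along with its input. Modular architectures have long been motivated by the concern that tasks sharing a network interfere (Jacobs et al., 1991). Agarwala et al. (2021) gave a reassuring answer for analytic tasks. If the codes form well-separated clusters, a sufficiently wide two-layer network learns all the tasks with a polynomial overhead in samples.

Their theory leaves open how wide the monolith has to be. The question is cleanest when the tasks are themselves ReLU networks, as in their experiment with one teacher network per cluster. The modular solution then has an exact size, and one would expect the monolith to need about the sum of the sizes of its parts. We ask whether width is additive in this sense.

### 1.1 Our results

We find that additivity depends on whether the code is noisy. Suppose that $k\ge2$ tasks have $n$ neurons in total, and that each code may be perturbed within a ball of radius $r$.

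| Setting | Neurons for error $\epsilon$ |
|---|---|
| Separate networks | $n$ |
| Two-layer monolith, $r=0$ | $n$ |
| Three-layer monolith | $O(n+k)$ |
| Two-layer monolith, constant $r>0$ | $\tilde\Theta(n^{5/4}/\sqrt\epsilon)$ |

The last row is our main result (Theorems 1 and 2). The lower bound concerns representation, so it holds for every training method. It applies although the code identifies the task unambiguously and each cluster is linearly separable from the rest.

The factor $1/\sqrt\epsilon$ is not special to a hard instance. Any two ReLU tasks whose difference is not affine incur it (Theorem 3).

Agarwala et al. also asked whether a monolith must contain identifiable modular parts. On our hard instance it must. Most task neurons are served by their own groups of neurons, recognizable from their input weights. However, no such group can be silent on the other tasks.

### 1.2 Related work

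The closest work is Agarwala et al. (2021), whose task model we use. Our results are consistent with theirs, which concern analytic tasks and allow polynomial width. Musslick et al. (2017) study interference among tasks executed simultaneously, whereas we execute one task at a time. Jayakumar et al. (2020) and Galanti and Wolf (2020) show advantages of multiplicative conditioning and hypernetworks over concatenating a code to the input.

Shallow networks are known to localize poorly (Chui et al., 1994). Their kinks extend along whole hyperplanes, which prevents exact computation of the maximum of three numbers (Mukherjee and Basu, 2017; Safran, 2026). Safran et al. (2024) prove polynomial width lower bounds for approximating the maximum, allowing exponentially large weights. For curved targets, counting linear pieces shows that width $\Omega(1/\sqrt\epsilon)$ is necessary (Safran and Shamir, 2017; Yarotsky, 2017). These approximation bounds use a vertex or curvature inside the domain. Our target has neither, since on each cluster it equals a small two-layer network. We know of no earlier result that determines the cost of combining such networks.

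Several tools are borrowed. Separating neurons by their directions in Fourier space follows Eldan and Shamir (2016), and our filters are higher-order Riesz transforms written through the heat semigroup. Our test functions combine Radon inversion (Natterer, 1986) with peak functions in several complex variables (Rudin, 1969). The upper bound uses the debiasing device of Rhee and Glynn (2015).

## 2 Technical Overview

We describe the model and state the results informally. Formal statements and proofs are in the appendices.

### 2.1 Task coding via noisy clusters

Let $\sigma(u)=\max(u,0)$. A *network* of width $N$ and its *norm* are
$$F(\mathbf p)=\sum_{j=1}^N\alpha_j\,\sigma(\langle\theta_j,\mathbf p\rangle+\beta_j),\qquad \|F\|=\sum_j|\alpha_j|\,|(\theta_j,\beta_j)|.$$

The tasks $f_1,\dots,f_k$ are networks on $[-1,1]^d$ with $n$ neurons in total. Each task neuron has the form $\alpha\sigma(\langle w,\mathbf x\rangle+b)$ with $|\alpha|,\|w\|_1,|b|\le1$.

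The code words $\mathbf c^{(1)},\dots,\mathbf c^{(k)}$ are unit vectors in $\mathbb R^q$ at pairwise distance at least $1$. Such vectors exist with $q=O(\log k)$. The cluster $\mathcal C_\tau$ is the ball of radius $r\le1/8$ around $\mathbf c^{(\tau)}$. The monolithic target is
$$g(\mathbf c;\mathbf x)=f_\tau(\mathbf x)\quad\text{for }\mathbf c\in\mathcal C_\tau.$$
Given an input distribution, we write $\operatorname{err}(F)=(\mathbb E(F-g)^2)^{1/2}$.

For a neuron of task $\tau$, put $y=\langle w,\mathbf x\rangle+b$ and $t=\langle\mathbf c^{(\tau)},\mathbf c\rangle-1$. Then $(y,t)$ lies in one of the boxes
$$A_{\rm on}=[-2,2]\times[-r,r],\qquad A_{\rm off}=[-2,2]\times[-3,-\tfrac13],$$
according to whether $\mathbf c\in\mathcal C_\tau$. This gives the easy cases.

- If $r=0$, the single neuron $\sigma(y+6t)$ equals $\sigma(y)$ on $A_{\rm on}$ and $0$ on $A_{\rm off}$.
- With a second hidden layer, $\sigma(y-\sigma(-10t-\frac54))$ does the same for every $r\le1/8$.
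- For an affine function $\lambda$ and large $R$, the two neurons $\sigma(\lambda+R(t+\frac14))-\sigma(R(t+\frac14))$ equal $\lambda$ on $A_{\rm on}$ and $0$ on $A_{\rm off}$. Reversing the sign of $t+\frac14$ exchanges the boxes.

### 2.2 Switching a neuron off

When $r>0$, the kink $y=0$ crosses both boxes. It must be kept in one and cancelled in the other. We split the kink into frequency bands and cancel each band with slightly tilted neurons. With $M$ neurons this leaves error $O(r/M^2)$. After randomization, the errors from the $n$ task neurons add up to $O(r\sqrt n/M^2)$.

**Theorem 1 (Informal).** *For all tasks and distributions, width $O(n+n^{5/4}\sqrt{r/\epsilon})$ suffices for error $\epsilon$.*

### 2.3 Crosstalk between tasks

**Theorem 2 (Informal).** *Let $r>0$ be constant and $q=O(\log k)$. There are tasks for which polynomially bounded weights and error $\epsilon\le1/\mathrm{polylog}$ require width $\tilde\Omega(n^{5/4}/\sqrt\epsilon)$.*

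Some restriction on $\epsilon$ is needed. For one-neuron tasks, the neurons $\sigma(y+6t)$ already achieve error $6r$.

The proof has two steps. First, we show that $u$ neurons which roughly reproduce a kink on one cluster leave error $\tilde\Omega(u^{-2})$ on every other cluster. This is a tomography problem. Each code gives a projection of the neurons' parameters, and a cluster gives a narrow range of projections. Inversion from a narrow range is exponentially unstable in general, but we obtain polynomial stability for $u$ atoms with no separation assumption. The reason is that a cluster is convex, so the test functions it provides are closed under multiplication.

Second, we filter the network by direction. The filters satisfy a Bessel inequality, so errors in different directions add in squares. With about $N/n$ neurons per direction, the error is $\tilde\Omega(\sqrt n\,(n/N)^2)$.

The first step alone gives a dichotomy.

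**Theorem 3 (Informal).** *Fix any tasks and any $r>0$, and let the inputs be uniform. If the tasks differ by affine functions, a finite monolith is exact. Otherwise, with polynomially bounded weights, the best error at width $N$ is $\tilde\Theta(N^{-2})$.*

## 3 Conclusion and Future Work

Under noisy task codes, a two-layer monolith can be polynomially larger than its modules combined. One extra layer removes the gap.

Several questions remain. Our lower bound loses powers of $\log\|F\|$, so it does not cover exponentially large weights. It is tight for constant $r$, but we have not determined the dependence on $r$. For uniform error our construction gives width $O(n+n^{3/2}\sqrt{r/\epsilon})$, and we do not know whether this is optimal. Finally, we do not show that gradient descent finds a network of the optimal width.

## A Upper Bounds

In the appendices $r>0$, and $c,C$ denote positive absolute constants unless stated otherwise. We use $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$.

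### A.1 Switching off one neuron

**Fact 1.** *Suppose $f(v)\to0$ as $v\to-\infty$ and $|f''(v)|\le H(1+|v|)^{-6}$. For every integer $u\ge1$, some network of width $O(u)$ and norm $O(H)$ is within $O(H/u^2)$ of $f$ on $\mathbb R$.*

To see this, interpolate linearly at the knots $\tan\frac{\pi i}{2u+2}$, $|i|\le u$, and use the asymptotes of $f$ from the outermost knots onward. A cell near $v$ has length $O((1+v^2)/u)$, so the interpolation error is $O(H/u^2)$. From the outermost knots onward, $f$ is within $O(H/u^4)$ of its asymptotes. The slope changes, weighted by $1+|v|$, sum to $O(H)$.

**Lemma 1.** *For every integer $M\ge1$ there is a network $\Gamma_M(y,t)$ of width $O(M)$ and norm $O(\log 2M)$ that is within $O(r/M^2)$ of $\sigma(y)$ on $A_{\rm on}$ and of $0$ on $A_{\rm off}$.*

*Proof.* Fix an even Schwartz function $\kappa$ whose Fourier transform is $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Put
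$$\sigma_1=\sigma*\kappa,\qquad \sigma_s(y)=s\,\sigma_1(y/s),\qquad \eta=\sigma_1-\sigma_2.$$
Then $\eta$ is Schwartz, and $\hat\eta$ is supported in $\frac14\le|\xi|\le1$. With $s_j=20r\,2^{-j}$,
$$\sigma(y)=\sigma_{s_0}(y)+\sum_{j\ge1}s_j\,\eta(y/s_j).$$
We switch off each term separately.

*Fine scales.* Take a smooth $\chi$ that equals $1$ on $[-\frac18,\frac18]$ and is supported in $(-\frac13,\frac13)$. The function $\hat\eta(\xi)\chi(\omega/\xi)$ is smooth and compactly supported, with $|\omega|\le\frac13$ on its support. Expand it in a Fourier series in $\omega\in[-\pi,\pi]$ and substitute $\omega=\xi t$. For $|t|\le3$ this gives
$$\eta(y)\chi(t)=\sum_{\nu\in\mathbb Z}\eta_\nu(y+\nu t).$$
After taking real parts, the $\eta_\nu$ are real Schwartz functions whose seminorms decay faster than any power of $\nu$.

Approximate $s_j\eta_\nu(y/s_j+\nu t)$ by Fact 1 with
$$u=\lfloor M2^{-j/3}(1+|\nu|)^{-2}\rfloor,$$
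omitting the term if $u=0$. The total width is $O(M)$. The total error is at most
$$C\sum_{j,\nu}s_j(1+|\nu|)^{-6}\cdot\frac{2^{2j/3}(1+|\nu|)^4}{M^2}=O(r/M^2).$$
Only $O(\log2M)$ scales are used, and each contributes norm $O(1)$.

*Coarse scale.* Take a smooth, even, $2\pi$-periodic function $\sum_{\nu\ne0}\vartheta_\nu e^{i\nu\omega}$ of mean zero that equals $1$ on $[-1,1]$. For $|t|\le r$,
$$\sigma_{s_0}(y)=\sum_{\nu\ne0}\vartheta_\nu\,\sigma_{s_0}(y+20\nu t).$$
Indeed, the second $y$-derivatives have equal Fourier transforms, because $|20\xi t|\le1$ whenever $|\xi|\le1/s_0$. Both sides also vanish as $y\to-\infty$.

Move the coefficients with $|\nu|>M$ onto $\nu=1$. Since $\sigma_{s_0}$ is $O(1)$-Lipschitz, this costs $Cr\sum_{|\nu|>M}|\nu\vartheta_\nu|=O(r/M^2)$. Apply Fact 1 to the remaining terms with $u=\lceil M/\nu^2\rceil$. The result has width $O(M)$, norm $O(1)$, and error $O(r/M^2)$ on $A_{\rm on}$.

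Its neurons are multiples of $\sigma(y+20\nu t-v)$ with $\nu\ne0$. A kink meeting $A_{\rm on}$ has $|v|\le2+\frac52|\nu|$. A kink meeting $A_{\rm off}$ has $|v|\ge\frac{20}3|\nu|-2$. Hence no kink meets both boxes.

Replace each neuron whose kink misses $A_{\rm on}$ by the affine function it equals there. The network is unchanged on $A_{\rm on}$ and is now affine on $A_{\rm off}$. Two more neurons of norm $O(1)$ cancel it on $A_{\rm off}$, as in Section 2.1. ∎

### A.2 Combining the tasks

**Theorem 4 (formal version of Theorem 1).** *For all tasks, every distribution on $(\bigcup_\tau\mathcal C_\tau)\times[-1,1]^d$, and every $\epsilon\in(0,1]$, there is a network $F$ with $\operatorname{err}(F)\le\epsilon$, width $O(n+n^{5/4}\sqrt{r/\epsilon})$, and norm $O(n\log^2(2n/\epsilon))$.*

*Proof.* Let $J=\lceil\log_2n\rceil$, and let $Z_j$ be independent Bernoulli variables with mean $4^{-j}$. Define
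$$\Gamma=\Gamma_M+\sum_{j=0}^{J-1}4^jZ_j\,(\Gamma_{2^{j+1}M}-\Gamma_{2^jM}).$$
Its mean is $\Gamma_{2^JM}$. At each point of the two boxes it therefore has bias $O(r/(nM)^2)$ and variance
$$\sum_jO(4^j\cdot r^216^{-j}M^{-4})=O(r^2/M^4).$$
Its expected width is $O(M)$, and its expected norm is $O(\log^2(2nM))$.

Replace every task neuron $\alpha\sigma(y)$ by $\alpha\Gamma(y,t)$, using independent copies of $\Gamma$. At every input, the expected squared error is $O(nr^2/M^4)$. Take $M=\lceil C(r\sqrt n/\epsilon)^{1/2}\rceil$. By Markov's inequality, some outcome satisfies all three bounds. ∎

## B Lower Bounds

For a network $F$ of width $N$, let
$$L=\max(N,n,\|F\|,3),\qquad \Lambda=(q/r)\log L.$$
Let $\ell$ be a fixed power of $\Lambda$, chosen so that $\ell\ge\Lambda$ and $\ell$ exceeds any required absolute constant. Put $m=\lceil\ell^2\rceil$ and $Q=[-1,1]^2$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. Negligible quantities remain negligible after multiplication by $e^{O(\ell)}$.

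We identify $z=(a,b)\in\mathbb R^2$ with the line $x=z(t):=a+bt$.

**Definition 1.** A continuous function $U(x,t)$ is a *kink sum* with $u$ terms if, for each $t$,
$$\partial_x^2U(x,t)=\sum_{j=1}^u\gamma_j\,(\delta_0-K_j)(x-z_j(t))$$
in the sense of distributions. Each $K_j$ must be entire, rapidly decreasing in horizontal strips, and satisfy $\int|K_j(x+iy)|\,dx\le3^m$ for $|y|\le1$. The *weight* of $U$ is $\sum_j|\gamma_j|$.

A network in the plane is a kink sum with all $K_j=0$.

### B.1 Test functions supported on one cluster

The next lemma isolates a set $S$ of kinks using only the values of $U$ on $Q$. The points of $S$ may be arbitrarily close to each other.

**Lemma 2.** *Let $S$ be a nonempty finite subset of the disc $|z|\le\frac18$. Let $|S|\le V\le e^{2\ell}$, and let $p$ be an integer with $\ell^3\le p\le e^\ell$. Let $P(a,b)$ be a polynomial of degree at most $p/\ell$ in each variable, with $|P|\le3$ on $Q$. Put $\rho=c_0/(p\ell V)$ for a small absolute constant $c_0$. There is a function $\Psi$ with the following properties.*

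1. *$\Psi=1$ on $S$. Also, $\Psi$ is holomorphic with $|\Psi|\le2$ where $|\operatorname{Im}a|,|\operatorname{Im}b|\le\rho/4$.*
2. *$P(z)\Psi(z)$ is negligible at every real $z$ with $\sum_{z'\in S}|z-z'|^{-1}\le V$.*
3. *Every kink sum $U$ of weight at most $2e^\ell$ satisfies*
$$\Big|\sum_j\gamma_jP(z_j)\Psi(z_j)\Big|\le p^C\,|S|^{1/2}V^{3/2}\,\|U\|_{L^2(Q)}+\text{negligible}.$$

*Proof.* **Construction.** For $|t|\le\frac14$, define
$$B_t(x)=\prod_{z'\in S}\frac{x-z'(t)}{x-z'(t)+i\rho},\qquad G_t=\frac{1-B_t}{1-(1-1/p)B_t}.$$
Then set
$$G(z)=2\int_{-1/4}^{1/4}G_t(z(t))\,dt,\qquad \Psi=G^p,\qquad H=P\Psi.$$

On the half-plane $\operatorname{Im}x\ge-\rho/2$, every factor of $B_t$ has modulus at most $1$. Hence $G_t$ is holomorphic there, $|G_t|\le(1-\frac1{2p})^{-1}$, and
$$|G_t(x)|\le p\,|1-B_t(x)|\le p\sum_{z'\in S}\frac{\rho}{|x-z'(t)+i\rho|}.\tag{1}$$
Moreover, $G_t(z'(t))=1$ for $z'\in S$. This proves property 1.

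**Decay.** Consider complex $z$ with $|\operatorname{Im}z|\le1$ and $\operatorname{Im}z(t)\ge-\rho/2$ for all $|t|\le\frac14$. Integrating (1) in $t$ gives
$$|G(z)|\le Cp\rho\sum_{z'\in S}\frac{\log(2+d_{z'}/\rho)}{d_{z'}},\qquad d_{z'}=|\operatorname{Re}z-z'|.$$
We have $\log(1/\rho)=O(\ell)$. For small $c_0$, it follows that $|G(z)|\le\frac12(1+|\operatorname{Re}z|)^{-1/2}$ in each of three cases:

- $|\operatorname{Re}z|\ge\frac14$;
- $z$ is real and satisfies the condition in property 2;
- $\operatorname{Im}a=1$ and $b$ is real. If $|\operatorname{Re}z|<\frac14$, this case follows directly from (1).

Bernstein's growth inequality in each variable gives $|P(z)|\le3\,(C(1+|\operatorname{Re}z|))^{2p/\ell}$. So in all three cases,
$$|H(z)|\le e^{-p/2}(1+|\operatorname{Re}z|)^{-3}.\tag{2}$$
This proves property 2.

**Inversion.** The rational function $G_t$ vanishes at infinity and has its poles in the lower half-plane. Thus $\hat G_t$ is supported in $\xi\ge0$, and
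$$G(a,b)=\frac1\pi\int_{-1/4}^{1/4}\int_0^\infty\hat G_t(\xi)\,e^{i(\xi a+\xi tb)}\,d\xi\,dt.\tag{3}$$
The spectrum of $G$ therefore lies in the convex cone $\{(\xi,\omega):|\omega|\le\xi/4\}$. Taking powers and multiplying by polynomials preserve this property, so $H$ has it too. By property 1 and (2), $H$ is integrable and $\hat H$ decays exponentially.

Define
$$\psi(x,t)=\frac1{2\pi i}\int_{\mathbb R}\partial_aH(x-bt,b)\,db.$$
Its Fourier transform in $x$ is $\xi\hat H(\xi,\xi t)/2\pi$, which vanishes unless $\xi\ge0$ and $|t|\le\frac14$. Substituting $\omega=\xi t$ in Fourier inversion and in Plancherel's identity gives
$$\int\psi(z(t),t)\,dt=H(z),\tag{4}$$
$$\|\partial_x^2\psi\|_2^2\le C\iint|\xi|^5|\hat H|^2\,d\xi\,d\omega\le C\|\partial_a^2H\|_2\,\|\partial_a^3H\|_2.\tag{5}$$

**Size of the test function.** The function $G_t$ has degree at most $|S|$ and maps $\{\operatorname{Im}x>-\rho/2\}$ into the disc of radius $2$. Computing the area of its image with multiplicity,
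$$\frac1{4\pi}\int_0^\infty\xi e^{\rho\xi}|\hat G_t(\xi)|^2d\xi=\iint_{\operatorname{Im}x>-\rho/2}|G_t'|^2\le4\pi|S|.$$
By (3) and Plancherel, for $j=1,2,3$,
$$\|\partial_a^jG\|_2^2=4\int_{-1/4}^{1/4}\int_0^\infty\xi^{2j-1}|\hat G_t(\xi)|^2\,d\xi\,dt\le C|S|\rho^{2-2j}.$$
Cauchy's estimate also gives $\|\partial_a^jG\|_\infty\le C\rho^{-j}$.

For $s=2,3$, expand $\partial_a^s(PG^p)$ on $Q$ by the product rule. The derivatives of $P$ are at most $p^C$ by Markov's inequality for polynomials, and the powers of $G$ are at most $2$. In each term containing derivatives of $G$, bound one of them in $L^2$ and the rest in $L^\infty$. Outside $Q$, use (2) and Cauchy's estimate. We obtain $\|\partial_a^sH\|_2\le p^C|S|^{1/2}\rho^{1-s}$. Hence (5) gives
$$\|\partial_x^2\psi\|_2\le p^C|S|^{1/2}V^{3/2}.\tag{6}$$

**Testing $U$.** If $|x|\ge\frac12$ and $|t|\le\frac14$, the line of integration defining $\psi$ stays in $|z|\ge0.48$. By (2) and Cauchy's estimate, $\psi$ and its first two $x$-derivatives are then $O(\rho^{-3}e^{-p/2})$. Since $p\ge\ell^3$, this is negligible even after multiplication by $3^m$.

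Let $\chi(x)$ be a smooth cutoff that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. Integration by parts and (4) give
$$\iint_QU\,\partial_x^2(\chi\psi)=\sum_j\gamma_j\Big[H(z_j)-\int K_j(v)H(a_j+v,b_j)\,dv\Big]+\text{negligible}.$$
Shift the $v$-contour to $\operatorname{Im}v=1$. By (2), each integral involving $K_j$ is at most $3^me^{-p/2}$, which is negligible. Cauchy–Schwarz and (6) now prove property 3. ∎

### B.2 Crosstalk between two clusters

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let $U$ be a kink sum with $u\le2e^\ell$ terms and weight at most $e^\ell$. Let $Y(x)$ be a one-term kink sum with coefficient $1$ at $z=0$, and let $0\le t_0\le3\ell$. If*
$$\|U(x,t_0+t)-Y(x)\|_{L^2(Q)}\le\ell^{-C_1},$$
*then $\|U\|_{L^2(Q)}\ge\ell^{-C}(1+u)^{-2}$.*

*Proof.* We first use the cluster at $t_0$. Apply Lemma 2 to $U(x,t_0+t)-Y(x)$ with $S=\{0\}$, $P=1$, $V=16(1+t_0)$ and $p=\lceil\ell^3\rceil$. Call the resulting function $\Psi_0$, and put $\Phi(a,b)=\Psi_0(a+t_0b,b)$. For large $C_1$, property 3 gives
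$$\Big|\sum_j\gamma_j\Phi(z_j)-1\Big|\le\tfrac12.\tag{7}$$
By property 2, $\Phi$ is negligible for real $|z|\ge\frac1{16}$.

By property 1, $\Phi$ is holomorphic and bounded by $2$ within distance $\ell^{-C}$ of the real plane. Truncating its double Chebyshev series gives a polynomial $P$ of degree $\ell^{O(1)}$ with $|P-\Phi|\le e^{-\ell^2}$ on $Q$.

Next, choose $R\in[\frac1{16},\frac18]$ such that
$$\sum_j\frac1{\big||z_j|-R\big|}\le V:=Cu\log(2u).$$
To find $R$, discard the radii within $1/(64u)$ of some $|z_j|$. This removes at most half of the interval, and the bound holds on average over the rest.

Let $S=\{z_j:|z_j|<R\}$. This set is nonempty by (7), and $|S|\le V$. If $z_j\notin S$ and $z'\in S$, then $|z_j-z'|\ge R-|z'|$. So every $z_j\notin S$ satisfies the condition in property 2.

Apply Lemma 2 to $U$ with this $S$, $V$ and $P$, and with a sufficiently large $p=\ell^{O(1)}$. At points of $S$, the functions $P\Psi$ and $\Phi$ differ negligibly. At the other $z_j$, both are negligible. Thus (7) and property 3 give
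$$\tfrac14\le\ell^C u^{1/2}(u\log2u)^{3/2}\,\|U\|_{L^2(Q)}.$$
Since $\log2u=O(\ell)$, the lemma follows. ∎

### B.3 Filtering a network by direction

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$, so that $e^{s\Delta}D(\mathbf x)=\mathbb E\,D(\mathbf x+\sqrt{2s}\,\zeta)$. For Lipschitz $D$, define
$$T_iD=\frac1{(m-1)!}\int_0^{1/2}(-s\,\partial_i^2)^m e^{s\Delta}D\,\frac{ds}s.$$
Write $\mathcal N_I$ for the law of $\sqrt v\,\zeta$ when $v$ is uniform on the interval $I$.

**Lemma 4.**

*(a) There is an even function $h=\sigma-\sigma*K$, with $|h|\le2m$ and $K$ as in Definition 1, such that for every unit vector $w$,*
$$T_i\big[\sigma(\langle w,\cdot\rangle+\beta)\big]=w_i^{2m}\,h(\langle w,\cdot\rangle+\beta).$$

*(b) If $D$ is $2L$-Lipschitz, then*
$$\sum_{i=1}^n\mathbb E_{\mathcal N_{[1,2]}}(T_iD)^2\le\ell^9\,\mathbb E_{\mathcal N_{[1,3]}}D^2+\text{negligible}.$$

*Proof.* Gaussian integration by parts gives
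$$(2s)^m\partial_i^{2m}e^{s\Delta}D(\mathbf x)=\mathbb E\big[\mathrm{He}_{2m}(\zeta_i)\,D(\mathbf x+\sqrt{2s}\,\zeta)\big].$$
The Hermite polynomials $\mathrm{He}_{2m}(\zeta_i)$ are orthogonal, with mean $0$ and variance $(2m)!$. Bessel's inequality and $\binom{2m}m\le4^m$ imply
$$\sum_i\Big(\frac{s^m\partial_i^{2m}e^{s\Delta}D(\mathbf x)}{(m-1)!}\Big)^2\le m^2\operatorname{Var}_\zeta D(\mathbf x+\sqrt{2s}\,\zeta).\tag{8}$$

For (b), apply Minkowski's inequality to the integral over $s$. The variance in (8) is at most $8L^2ns$, so the range $s\le e^{-\ell^2}$ is negligible. The remaining range has $ds/s$-measure at most $\ell^2$. For each $s\le\frac12$ and $\mathbf x\sim\mathcal N_{[1,2]}$, the law of $\mathbf x+\sqrt{2s}\,\zeta$ is dominated by $2\mathcal N_{[1,3]}$. This proves (b), since $4m^2\ell^4\le\ell^9$.

For (a), the heat semigroup acts on a ridge function through its profile, and each $\partial_i$ contributes a factor $w_i$. Apply Taylor's formula with integral remainder to $s\mapsto e^{s\partial^2}\sigma$, expanding at $s=\frac12$ and evaluating at $s=0$. This gives $h=\sigma-\sigma*K$, where
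$$\hat K(\xi)=e^{-\xi^2/2}\sum_{j<m}\frac{(\xi^2/2)^j}{j!}.$$
The kernel $K$ is even and has integral $1$, so $h$ is even. It is a polynomial times a Gaussian.

Both $|\hat K|$ and $|\hat K'|$ are at most $2^m(1+|\xi|)e^{-\xi^2/4}$. For $|y|\le1$, it follows that
$$\|K(\cdot+iy)\|_1\le C\|e^{-y\xi}\hat K\|_{H^1}\le3^m.$$
Finally, (8) in one dimension gives $|h|\le\int_0^{1/2}m\sqrt{2s}\,ds/s=2m$. ∎

### B.4 The superlinear lower bound

Let $k\ge2$ divide $n$, and let $d=n$. Partition the coordinates into $k$ blocks $I_1,\dots,I_k$ of equal size, and set
$$f_\tau(\mathbf x)=\sum_{i\in I_\tau}\sigma(x_i).$$
Draw $\tau$ uniformly and $\mathbf c$ uniformly from $\mathcal C_\tau$. Independently, draw $\mathbf x$ from $\mathcal N_{[0,1]}$ and clip each coordinate to $[-1,1]$.

**Theorem 5 (formal version of Theorem 2).** *For this instance and any code words as in Section 2.1, every network $F$ of width $N$ satisfies*
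$$\operatorname{err}(F)\ge\Lambda^{-C}\min\Big\{1,\ \frac{n^{5/2}}{(N+n)^2}\Big\}.$$
*In particular, error $\epsilon\le\frac14\Lambda^{-C}$ requires $N\ge\frac12\Lambda^{-C/2}\,n^{5/4}/\sqrt\epsilon$.*

*Proof.* Let $\epsilon=\operatorname{err}(F)$, and let $\epsilon_\tau$ be the error on cluster $\tau$, so that $\sum_\tau\epsilon_\tau^2=k\epsilon^2$. We may assume $\epsilon\le\ell^{-C_2}$ for a large constant $C_2$, since otherwise the bound holds.

**Removing the clipping.** Put $\tilde F(\mathbf c;\mathbf x)=\ell F(\mathbf c;\mathbf x/\ell)$ and $D_\tau=\tilde F-f_\tau$. The tasks are invariant under this rescaling. The event $v\in[\ell^{-2},3\ell^{-2}]$ has probability $2\ell^{-2}$. On this event, clipping has probability at most $2ne^{-\ell^2/6}$, and the relevant fourth moments are $e^{O(\ell)}$. Hence, for $\mathbf c$ uniform in $\mathcal C_\tau$,
$$\mathbb E_{\mathbf c}\,\mathbb E_{\mathcal N_{[1,3]}}D_\tau^2\le\ell^4\epsilon_\tau^2+\text{negligible}.$$
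Let $T_i$ act in $\mathbf x$, and put $e_{i,\tau}^2=\mathbb E_{\mathbf c}\mathbb E_{\mathcal N_{[1,2]}}(T_iD_\tau)^2$. Lemma 4(b) gives
$$\sum_ie_{i,\tau}^2\le\ell^{13}\epsilon_\tau^2+\text{negligible}.\tag{9}$$

**Assigning neurons to coordinates.** Up to a function of $\mathbf c$ alone,
$$\tilde F=\sum_j\alpha_j\,\sigma(\langle w_j,\mathbf x\rangle+\beta_j(\mathbf c)),$$
where $|w_j|=1$, each $\beta_j$ is affine, and $\sum_j|\alpha_j|\le L$. Assign neuron $j$ to coordinate $i$ if $w_{j,i}^2>\frac12$. Let $N_i$ be the number of neurons assigned to $i$. Each neuron is assigned at most once, so $\sum_iN_i\le N$.

By Lemma 4(a), the neurons not assigned to $i$ contribute at most $2mL2^{-m}$ to $T_i\tilde F$. This is negligible. Also, $T_if_\tau=h(x_i)$ if $i\in I_\tau$, and $T_if_\tau=0$ otherwise.

**Restricting to a plane.** Let $\mathcal I$ be the union of the blocks $I_o$ with $\epsilon_o\le2\epsilon$. By Markov's inequality, $|\mathcal I|\ge3n/4$. Fix $i\in\mathcal I$, say $i\in I_o$, and fix a task $\tau\ne o$.

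Let $\mathbf e$ be the unit vector pointing from $\mathbf c^{(\tau)}$ to $\mathbf c^{(o)}$. Put $\delta=r/\sqrt{2q}$ and $t_0=|\mathbf c^{(o)}-\mathbf c^{(\tau)}|/\delta\le3\ell$. Consider the codes
$$\mathbf c=\mathbf c^{(\tau)}+\mathbf y+\delta t\,\mathbf e,\qquad \mathbf y\perp\mathbf e,\quad|\mathbf y|^2\le r^2-\delta^2.$$
For $|t|\le1$ they form a cylinder in $\mathcal C_\tau$, and for $|t-t_0|\le1$ they form a cylinder in $\mathcal C_o$. Each cylinder fills an absolute constant fraction of its ball, because the ratio of the volumes of the unit balls in dimensions $q-1$ and $q$ is $\Theta(\sqrt q)$. Given $v\in[1,2]$, the coordinate $x_i$ is independent of the others and has density bounded below on $[-1,1]$.

Fix $v$, $\mathbf y$ and the coordinates other than $x_i$. Let $U(x_i,t)$ be the part of $T_i\tilde F$ contributed by the neurons assigned to $i$. By Markov's inequality, these values can be fixed so that both
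$$\|U\|_{L^2(Q)}\le Ce_{i,\tau}+\text{negligible},$$
$$\|U(x,t_0+t)-h(x)\|_{L^2(Q)}\le Ce_{i,o}+\text{negligible}.$$

For $0<|w|\le1$, evenness of $h$ gives $h(wx)=|w|(\sigma-\sigma*K_w)(x)$, where $K_w(x)=|w|K(|w|x)$. The kernel $K_w$ satisfies the conditions of Definition 1. So $U$ is a kink sum with $N_i$ terms and weight at most $L$.

For large $C_2$, inequality (9) shows that the hypothesis of Lemma 3 holds with $Y=h$. We conclude that
$$e_{i,\tau}\ge\ell^{-C}(1+N_i)^{-2}.$$

**Summing.** Square this bound and sum over $i\in\mathcal I$ and the $k-1\ge k/2$ choices of $\tau$. By (9),
$$\sum_{i\in\mathcal I}(1+N_i)^{-4}\le\ell^C\epsilon^2+\text{negligible}.\tag{10}$$
By convexity, the left side is at least
$$|\mathcal I|\,(1+N/|\mathcal I|)^{-4}\ge c\,\frac{n^5}{(N+n)^4}.$$
This is at least $e^{-O(\ell)}$, so it absorbs the negligible term. The theorem follows. ∎

**Remark.** Inequality (10) also describes the structure of $F$. When $\epsilon\le\ell^{-C_2}$, at least half of the coordinates $i$ satisfy $1+N_i\ge\ell^{-C}n^{1/4}/\sqrt\epsilon$. The corresponding groups of neurons are disjoint and can be read off from the input weights.

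### B.5 Lower bounds for any pair of tasks

**Theorem 6 (formal version of Theorem 3).** *Fix the tasks, the code words and $r>0$. Let $\tau$, $\mathbf c\in\mathcal C_\tau$ and $\mathbf x\in[-1,1]^d$ be uniform.*

*If every $f_\tau-f_1$ is affine on the cube, then $g$ is computed exactly with $n+2k$ neurons.*

*Otherwise, error $O(N^{-2})$ is attainable with width $N$ and norm $O(\log^2 2N)$, while every network of width $N\ge1$ has*
$$\operatorname{err}(F)\ge c'N^{-2}(\log L)^{-C}.$$
*The constant $c'>0$ and the implied constants depend on the fixed data.*

*Proof.* In the first case, compute $f_1$ everywhere and add each affine difference with two neurons, as in Section 2.1. The upper bound in the second case is Theorem 4.

For the lower bound, suppose that $f_1-f_2$ is not affine. Its gradient jumps across some hyperplane that meets the interior of the cube. Choose an interior point $\mathbf x^0$ on this hyperplane and on no other kink hyperplane. Take a small cylinder around $\mathbf x^0$ whose axis is the unit normal $w$ and whose half-length is $s$. On this cylinder,
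$$f_1-f_2=\alpha\,\sigma(\langle w,\mathbf x-\mathbf x^0\rangle)+\text{affine},\qquad\alpha\ne0.$$

Use $x=\langle w,\mathbf x-\mathbf x^0\rangle/s$ as the first planar coordinate. Parametrize the codes by $t$ as in the previous proof, with $\tau=2$ and $o=1$. By Markov's inequality, there is a plane on which the network $U=(F-f_2)/(\alpha s)$ satisfies
$$\|U\|_{L^2(Q)}=O(\operatorname{err}(F)),\qquad\|U(x,t_0+t)-Y(x)\|_{L^2(Q)}=O(\operatorname{err}(F)),$$
where $Y(x)=\sigma(x)+\text{affine}$.

Here $U$ is a kink sum with at most $N+n$ terms and weight $O(L)$. Increase $\ell$ by a constant if necessary. Either the hypothesis of Lemma 3 fails, so that $\operatorname{err}(F)=\Omega(\ell^{-C_1})$, or the lemma gives $\operatorname{err}(F)=\Omega(\ell^{-C}N^{-2})$. Both cases imply the stated bound. ∎
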